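\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theo}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{\bf A Bootstrap for Respondent-Driven Sampling that is Consistent with a Single Seed and Beyond the Critical Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Respondent-Driven Sampling (RDS) reaches hidden populations through peer referral. The consistency theorem of \citet{Yauck} for the neighbourhood bootstrap concerns studies with many seeds, full use of coupons, and a network below the critical threshold. We show that its conclusion fails there when recruits are positively correlated with their recruiters. We then introduce the \textit{branch bootstrap} and prove consistency without any of the three restrictions. One seed is enough, recruitment may be random, and the error may have a non-normal limit at an unknown rate. For growing and possibly sparse networks satisfying regularity conditions, we give a necessary and sufficient condition for consistency. It holds at and below the threshold, and for every fixed connected non-bipartite network. A slight randomization of the number of waves removes the condition and makes consistency uniform over networks.
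\end{abstract}

\section{Introduction}

In Respondent-Driven Sampling (RDS), a few \textit{seeds} receive \textit{coupons} with which they enrol their contacts, who do the same over successive \textit{waves} \citep{Heck}. Prevalence is usually estimated with the RDS-II estimator of \citet{VH}.

Under the Markov model of recruitment, the behaviour of this estimator depends on $m\lambda^2$, where $m$ is the mean number of recruits and $\lambda$ is the second largest modulus of an eigenvalue of the transition matrix \citep{Rohe}. For $m\lambda^2<1$, central limit theorems were obtained by \citet{LiRohe}. For $m\lambda^2>1$, the error typically decays more slowly than $n^{-1/2}$ and its limit law retains the influence of the seed \citep{Yan}. These regimes go back to \citet{KS}. \citet{RochRohe} respond by changing the estimator. Our aim is to estimate the sampling distribution of the estimator in common use.

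Several bootstraps serve this purpose, including those of \citet{Salganik}, \citet{Baraff} and \citet{Rohe}. \citet{Green} give a consistency theorem for the tree bootstrap on complete trees, although we shall see that this method does not recover the variance to within a constant factor. \citet{Fellows} traces the underestimation of uncertainty to hidden bottlenecks, and proposes a model-based bootstrap that is well calibrated in simulations. The network bootstraps of \citet{Koj} are designed for weak dependence. The work closest to ours is Theorem 1 of \citet{Yauck}, which asserts consistency of the neighbourhood bootstrap when $(i)$ each seed's tree has $o(\sqrt n)$ members, $(ii)$ all coupons are used, and $(iii)$ a root-$n$ central limit theorem holds.

We show that this assertion is incorrect, and prove a consistency theorem for a different resampling scheme that needs none of $(i)$--$(iii)$. The scheme adapts subsampling \citep{PR}, with the rate estimated from two subsample sizes as in \citet{BPR} and with independent draws added together as in \citet{Tewes}. Their theory does not apply directly, since beyond the threshold the error depends on the shape of the first few waves, and on a growing network its rate need not be a power of $n$. To our knowledge, no RDS bootstrap has previously been proved to recover the law of the error, on its own scale, beyond the threshold with a bounded number of seeds.

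Section \ref{sec:methods} sets out the model. Section \ref{sec:boot} examines two existing methods, defines the new one and states its properties. Section \ref{sec:ex} treats two examples. Proofs are collected in the Appendix.

\section{Methods}\label{sec:methods}
\subsection{Sampling design and assumptions}

The population is a connected undirected graph on $N$ individuals, with adjacency indicators $a_{ij}$ and degrees $d_i$. Put $P_{ij}=a_{ij}/d_i$ and $\pi_i=d_i/\sum_jd_j$. Norms of functions on the population are those of $L^p(\pi)$.

The recruitment forest $G_T$ consists of $s\ge1$ independent Galton--Watson trees, stopped at wave $h\ge1$. The number of recruits of a participant has a fixed law on $\{0,\dots,c\}$, with mean $m>1$ and variance $\varsigma^2$. We write $|u|$ for the wave of $u$, $M_\ell$ for the size of wave $\ell$, and $n$ for the sample size. The design is \textit{regular} if everyone before wave $h$ recruits exactly $c$ people. Each tree then has $r=(c^{h+1}-1)/(c-1)$ members. This is the design of \citet{Yauck}.

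Given $G_T$, the sampled individuals $X_u$ form a tree-indexed Markov chain \citep{BP}: the seeds are independent draws from $\pi$, and each recruitment is an independent transition of $P$. We condition on the event $\mathcal H=\{M_h>0\}$ that the study reaches its last wave. Its probability is bounded away from zero, and equals one in the regular design.

\subsection{The RDS-II estimator}

Let $Z$ be a non-constant real attribute and $\omega$ a positive weight. Writing $Z_u=Z(X_u)$ and $\omega_u=\omega(X_u)$, define
$$
\hat\mu=\frac1\Omega\sum_{u}\omega_uZ_u,\qquad \Omega=\sum_u\omega_u,\qquad
\mu=\frac{\sum_i\pi_i\omega(i)Z(i)}{\sum_i\pi_i\omega(i)}.
$$
For $\omega(i)=1/d_i$, $\hat\mu$ is the RDS-II estimator and $\mu$ is the population average. For $\omega=1$, $\hat\mu$ is the sample average, which becomes the inverse probability weighted estimator when $Z(i)$ is replaced by $Z(i)/(N\pi_i)$. Our theorem thus covers all three estimators.

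Let $f=\omega(Z-\mu)$. We rescale $\omega$ and $Z$ so that $\|\omega\|_1=\|f\|_2=1$. Then $\hat\mu-\mu=S/\Omega$ with $S=\sum_uf(X_u)$. Let $\nu$ be the probability measure that gives each eigenvalue of $P$ the squared norm of the projection of $f$ on its eigenspace. For participants $j$ steps apart in a tree, the correlation of $f$ is $\gamma_j=\int x^jd\nu$ \citep{Rohe}. Let $S^{(j)}$ be the total of $f$ over one tree stopped at wave $j$, and let $\sigma_j^2=\Var(S^{(j)})$.

We consider a sequence of studies in which the population, $Z$, $\omega$, $s$ and $h$ may all vary. For constants $\Lambda<1$, $K<\infty$ and $0<\theta<m^{-1/2}$, we assume:
\begin{enumerate}
\item[(A1)] All eigenvalues of $P$ other than $1$ lie in $[-\Lambda,\Lambda]$.
\item[(A2)] $\|f\|_4\le K$ and $\|\omega\|_2\le K$.
\item[(A3)] $\|g\|_4\le K\|g\|_2$ for all $g$ in the span of the eigenfunctions with eigenvalues satisfying $\theta<|x|<1$.
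\end{enumerate}
Informally, (A3) says that no severe bottleneck isolates a vanishing part of the population. It is vacuous if $m\Lambda^2<1$. It also holds if all degrees exceed $\epsilon N$, because then $\|Pg\|_\infty\le\epsilon^{-2}\|g\|_2$ for every $g$. All three assumptions hold for a fixed non-bipartite population with fixed $Z$ and $\omega$.

\section{A consistent bootstrap}\label{sec:boot}
\subsection{The neighbourhood and tree bootstraps}

In the neighbourhood bootstrap, as defined for Theorem 1 of \citet{Yauck}, the recruiters are resampled with replacement and $Z$ is averaged over their recruits. The resampling may be done within each tree or from the pooled recruiters. In the tree bootstrap, the seeds are resampled, then the recruits of each selected participant, and so on.

\begin{prop}\label{prop:old}
Consider the regular design with $s\to\infty$, $h\to\infty$ and $\omega=1$. Assume (A1) with $c\Lambda^2<1$, and let $Z$ be binary with $\mu$ bounded away from $0$ and $1$. Put
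$$
D=\int\frac{(1+x)^2}{1-cx^2}\,d\nu,\qquad D_{nb}=1+(c-1)\gamma_2 .
$$
\begin{enumerate}
\item[(a)] After division by $\{\mu(1-\mu)/n\}^{1/2}$, the law of $\hat\mu-\mu$ is at Kolmogorov distance $o(1)$ from $N(0,D)$, and its neighbourhood bootstrap estimate is at distance $o_P(1)$ from $N(0,D_{nb})$.
\item[(b)] There is a constant $\eta>0$ with $D-D_{nb}\ge2\gamma_1+\eta\gamma_2$. Hence, if $\gamma_1\ge0$, the neighbourhood bootstrap is consistent if and only if $\gamma_2\to0$. In particular it is inconsistent if $\liminf\gamma_1>0$.
\item[(c)] The expected tree bootstrap variance is at least a positive constant times $h\Var(\hat\mu)$.
\end{enumerate}
\end{prop}

These hypotheses allow $r=o(\sqrt n)$, so part (b) contradicts the conclusion of \citet{Yauck} under the spectral condition that they give for it. The faulty step is their Proposition 1. It identifies the limit of the sample variance with the variance in the central limit theorem, although the two differ by the factor $D$.

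\subsection{The branch bootstrap}

The \textit{branch} $B_v$ consists of $v$ and all its sampled descendants. Choose an even integer $k$ with $0\le 2k\le h$, and put $J=\lfloor\frac12\log_c(k+1)\rfloor$. The \textit{shape} of a branch is the isomorphism class of the rooted tree formed by its generations $0,\dots,J$.
\begin{enumerate}
\item Compute $\hat S_v=\sum_{u\in B_v}\omega_u(Z_u-\hat\mu)$ for each $v$ in waves $k$ and $2k$.
\item For $\ell=k,2k$, put $\hat\sigma_{h-\ell}^2=M_\ell^{-1}\sum_{|v|=\ell}\hat S_v^2$. Let $\hat\rho=\hat\sigma_{h-k}/\hat\sigma_{h-2k}$.
\item Independently for each seed $i$, draw $v_i^*$ uniformly from the participants of wave $k$ whose branch has the same shape as $B_i$.
\item With $\E_*$ denoting expectation over these draws, set
$$
\hat\mu^*=\hat\mu+\frac{\hat\rho}{\Omega}\sum_{i=1}^s\bigl(\hat S_{v_i^*}-\E_*\hat S_{v_i^*}\bigr).
$$
\end{enumerate}
If a step is undefined, set $\hat\mu^*=\hat\mu$. A branch starting at wave $k$ is $k$ waves too short, and $\hat\rho$ estimates the growth that it misses. In the regular design all shapes agree. The draws depend only on $G_T$, so they can be reused for any number of attributes. For $k=0$ the method is the familiar cluster bootstrap over seeds. Our default choice is
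\begin{equation}\label{eq:k}
k=0\ \text{ if } s\ge h,\qquad k=2\lfloor\min(\log^2h,\ h/8)\rfloor\ \text{ if } s<h .
\end{equation}

\subsection{Consistency of the branch bootstrap}

The target is the law of the error given the recruitment forest. Define
$$
\Delta=\sup_{x}\bigl|\Prob_*(\hat\mu^*-\hat\mu\le x)-\Prob(\hat\mu-\mu\le x\mid G_T)\bigr|,
\qquad
Q=\frac{\sigma_h^2\,\sigma_{h-2k}^2}{\sigma_{h-k}^4}.
$$

\begin{theo}{\textbf{(Consistency).}}\label{theo:main}
Assume (A1)--(A3). Suppose that either $k=0$ and $s\to\infty$, or $k\to\infty$ and $k=o(h)$, with $s\ge1$ arbitrary. Then
$$
\Delta\to0\ \text{ in probability given }\mathcal H\qquad\text{if and only if}\qquad Q\to1 .
$$
In that case, let $t^*_\epsilon$ be the bootstrap $\epsilon$-quantile of $\hat\mu^*-\hat\mu$. For $0<\epsilon<1/2$, the coverage given $G_T$ of $[\hat\mu-t^*_{1-\epsilon},\ \hat\mu-t^*_\epsilon]$ tends to $1-2\epsilon$ in the same sense.
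\end{theo}

No limit law is assumed. A condition on three variances decides whether the whole distribution is recovered. The next two corollaries show how it is met.

Let $\lambda_f$ be the largest modulus in the support of $\nu$. Put $\delta=1$ if $m\lambda_f^2\le1$, and $\delta=\nu(\{-\lambda_f,\lambda_f\})$ otherwise. Beyond the threshold, $\delta$ is the share of the variance of $f$ due to its strongest bottleneck.

\begin{coro}\label{coro:default}
Assume (A1)--(A3), let $s+h\to\infty$, and choose $k$ by (\ref{eq:k}). Suppose that $\log(1/\delta)=o(h/\log^2h)$ along the studies with $s<h$. This is automatic at or below the threshold, and for a fixed population with fixed $Z$ and $\omega$. Then $\Delta\to0$ in probability given $\mathcal H$.

For regular designs with strictly increasing $n$, the convergence is almost sure if either $s<h$ eventually, or $r=o(\sqrt n)$ and $f$ and $\omega$ are uniformly bounded.
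\end{coro}

The last case gives the almost sure conclusion sought by \citet{Yauck}. For growing populations, the condition on $\delta$ can be removed through the design.

\begin{coro}\label{coro:random}
Let $h$ be drawn uniformly from $\{h_0+1,\dots,h_0+W\}$ before sampling. Let $k\to\infty$ with $k=o(h_0)$ and $k^2=o(W)$. Then, for every $\epsilon>0$,
$$
\sup\Prob(\Delta>\epsilon\mid\mathcal H)\to0,
$$
where the supremum is over all $s\ge1$ and all populations, attributes and weights satisfying (A1)--(A3) with given constants.
\end{coro}

Since $k$ may grow arbitrarily slowly, so may the window $W$. Our last result shows that some assumption on the recruitment forest is necessary, whatever the method.

\begin{prop}\label{prop:imp}
Suppose that a single seed has six recruits and every other participant before wave $h$ has two. There are two fixed connected, non-bipartite, regular networks with binary attributes such that, as $h\to\infty$, no function of $G_T$ and $(Z_u,d_u)_u$ estimates the law of the RDS-II error consistently in Kolmogorov distance on both.
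\end{prop}

\section{Examples}\label{sec:ex}
\subsection{Coverage below the threshold}

Join two cliques of size $d+1$ by an $e$-regular bipartite graph, and let $Z$ indicate the first clique. Let $d\to\infty$ with $(d-e)/(d+e)\to\gamma$. Then $\nu$ is a point mass at $(d-e)/(d+e)$, and the remaining nontrivial eigenvalues have modulus at most $(1+e)/(d+e)$. For $c=3$ and $0<\gamma\le1/2$, Proposition \ref{prop:old} applies and gives Table \ref{tab}. By Corollary \ref{coro:default}, the limiting coverage of the branch bootstrap is $0.95$ in every column.

\begin{table}[ht]
\caption{Limiting performance of the neighbourhood bootstrap with $c=3$, computed from Proposition \ref{prop:old}.}\label{tab}
\begin{center}
\begin{tabular}{lccccc}\hline
Recruiter--recruit correlation $\gamma$&0.1&0.2&0.3&0.4&0.5\\ \hline
Variance ratio $D_{nb}/D$&0.82&0.66&0.51&0.35&0.17\\
Coverage of the $95\%$ interval&0.92&0.89&0.84&0.75&0.58\\ \hline
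\end{tabular}
\end{center}
\end{table}

\subsection{A sparse network beyond the threshold}

There are arbitrarily large $15$-regular graphs whose nontrivial adjacency eigenvalues have modulus at most $7.5$ \citep{Friedman}. Take two copies and join corresponding vertices. Then $P$ has the eigenvalue $7/8$, with eigenfunction $\pm1$ on the two copies, and all other nontrivial eigenvalues have modulus at most $8.5/16<3^{-1/2}$. For $64/49<m\le3$ the study is beyond the threshold, and (A1) and (A3) hold. If the prevalences of a binary attribute in the two copies differ by a fixed amount, then (A2) holds and $\delta$ is bounded below. The branch bootstrap is therefore consistent from one seed, however $N$ grows with $h$.

\section{Conclusion}

Under the Markov model, the neighbourhood bootstrap accounts only for correlation between recruits of the same person. Resampling whole branches, with an estimated scale factor, recovers the law of the RDS-II error for any number of seeds and on both sides of the threshold. Our results assume sampling with replacement, stationary seeds, completed waves, and numbers of recruits that are independent of the attributes. They are asymptotic, and we make no claim about accuracy with the small numbers of waves found in many field studies.

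\appendix
\section*{Appendix}

Throughout, $C$ and $\eta$ are positive constants that may change between occurrences and do not depend on the study. Fix $q$ with $\max(\Lambda,m^{-1/2})<q<1$. We use four classical facts.

First, by the inequalities of Burkholder and Minkowski, martingale differences satisfy
\begin{equation}\label{eq:burk}
\Bigl\|\sum_i\zeta_i\Bigr\|_p^2\le C_p\sum_i\|\zeta_i\|_p^2\qquad(p\ge2).
\end{equation}
Second, for independent centred $\zeta_i$ and $2<p\le3$, the Berry--Esseen inequality bounds the Kolmogorov distance from $\sum\zeta_i$ to the centred normal law of the same variance by $C\sum\E|\zeta_i|^p/(\sum\E\zeta_i^2)^{p/2}$. Third, distribution functions $F_1,F_2$ with characteristic functions $\varphi_1,\varphi_2$ satisfy, for every $\epsilon>0$,
\begin{equation}\label{eq:esseen}
\sup|F_1-F_2|\le C\int_{-1/\epsilon}^{1/\epsilon}\frac{|\varphi_1(z)-\varphi_2(z)|}{|z|}dz+C\sup_x\{F_2(x+\epsilon)-F_2(x)\}.
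\end{equation}
For these two facts see \citet[Chapter V]{Petrov}. Fourth, for one tree, $M_\ell/m^\ell$ is bounded in $L^2$ and converges almost surely to a limit that is positive on survival \citep[Chapter I]{AN}. Using this for each fixed $s$, and Chebyshev's inequality for large $s$, we get
\begin{equation}\label{eq:surv}
\lim_{\epsilon\to0}\ \sup_{s,\ell}\Prob(0<M_\ell<\epsilon sm^\ell)=0 .
\end{equation}

\subsection*{Proof of Theorem \ref{theo:main}}

We prove four propositions and then combine them. They concern $(i)$ the moments of a tree total, $(ii)$ averages over a wave, $(iii)$ the comparison of trees of heights $h$ and $h-k$, and $(iv)$ the concentration of the error on short intervals.

Let $\T$ be one unlabelled Galton--Watson tree and $\T_\ell$ its restriction to waves $0,\dots,\ell$. Let $\mathcal F_\ell$ be generated by $\T_\ell$ and its labels $X_u$, and $\mathcal G_\ell$ by $\mathcal F_\ell$ and all of $\T$. We use the same notation for forests. Put $U^{(j)}=S^{(j)}/\sigma_j$, and note that $\E(U^{(j)}\mid\T)=0$. Let $S_v$ and $\Omega_v$ be the totals of $f$ and $\omega$ over $B_v$. As functions of $x\in[-\Lambda,\Lambda]$, define
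$$
R=\max(1,mx^2),\qquad \beta=1-x^2+\varsigma^2x^2/m,
$$
$$
a_j=\sum_{i=0}^j(mx)^i,\qquad b_j=m^{-j}a_j^2,\qquad w_j=b_j+\beta\sum_{i<j}b_i .
$$
The conditional mean of $S^{(j)}$ given the label of the root is $g_j=a_j(P)f$.

\begin{prop}\label{prop:mom}
We have $\sigma_j^2=m^j\int w_jd\nu$. Uniformly in $|x|\le\Lambda$ and $0\le i\le j$:
\begin{enumerate}
\item[(a)] $R^j/C\le w_j\le C(j+1)R^j$ and $w_{j+1}=Rw_j\{1+O(1/(j+1))\}$;
\item[(b)] $b_i\le Cw_j/(i+1)$ if $mx^2\le1$, and $b_i\le Cw_j/(j-i+1)$ if $mx^2>1$;
\item[(c)] $m^i\sigma_{j-i}^2/C\le\sigma_j^2\le C(mq)^{2i}\sigma_{j-i}^2$;
\item[(d)] $\|U^{(j)}\|_p\le C$ for a constant $p\in(2,3]$.
\end{enumerate}
\end{prop}

\noindent\textit{Proof.} Let $\Xi_v(g)$ be the sum of $g(X_u)$ over the recruits $u$ of $v$, minus $mPg(X_v)$. The martingale decomposition along $(\mathcal F_\ell)$ is
\begin{equation}\label{eq:mart}
S^{(j)}=g_j(X_{\rm root})+\sum_{\ell=1}^j\ \sum_{|v|=\ell-1}\Xi_v(g_{j-\ell}).
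\end{equation}
Given $\mathcal F_{\ell-1}$, the terms of the inner sum are independent and centred. Also $\E\,\Xi_v(g)^2=m(\|g\|_2^2-\|Pg\|_2^2)+\varsigma^2\|Pg\|_2^2$. The formula for $\sigma_j^2$ follows.

Since $1-\Lambda^2\le\beta\le C$, we have $w_j\asymp\sum_{i\le j}b_i$. Put $y=mx^2$. If $|x|\le m^{-3/4}$, then $b_0=1$ and $b_i\le Cm^{-i/2}$. Otherwise $|mx|>m^{1/4}$, and $a_i=\{(mx)^{i+1}-1\}/(mx-1)$ gives $b_i\asymp y^i$. These estimates give (b), the first part of (a), and
$$
w_{j-i}/C\le w_j\le C(i+1)R^iw_{j-i}.
$$
Part (c) follows because $R/m\le\max(1/m,\Lambda^2)<q^2$.

If $y\le1$, the same estimates give $w_{j+1}-w_j=b_{j+1}+(\beta-1)b_j=O(w_j/(j+1))$. If $y>1$, the identity $a_{i+1}=1+mxa_i$ gives
$$
e_i:=b_{i+1}-yb_i=m^{-i-1}(1+2mxa_i)=O(\Lambda^i).
$$
Hence $w_{j+1}-yw_j=e_j+\beta+\beta\sum_{i<j}e_i$ is bounded, while $w_j\ge(j+1)/C$. This proves (a).

For (d), we may enlarge $\theta$ so that $\theta>1/m$. Write $f=f'+f''$, where $f'$ is the projection of $f$ on the space in (A3). Then $\|P^if''\|_2\le\theta^i$ and $\|P^if''\|_4\le\|f''\|_4\le2K$. By H\"older's inequality, for $p>2$ close enough to $2$ there is $\theta_1\in(1/m,m^{-1/2})$ with $\|P^if''\|_p\le C\theta_1^i$. Applying (A3) to $a_j(P)f'$, we obtain $\|g_j\|_p\le K\|g_j\|_2+C(m\theta_1)^j$.

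Apply (\ref{eq:burk}) to the inner sum of (\ref{eq:mart}) given $\T_{\ell-1}$, use $\|M_{\ell-1}\|_{p/2}\le Cm^\ell$, and then apply (\ref{eq:burk}) to the outer sum. Since $m\theta_1^2<1$,
$$
\|S^{(j)}\|_p^2\le C\sum_{\ell=0}^jm^\ell\|g_{j-\ell}\|_p^2\le Cm^j\int\sum_{i\le j}b_i\,d\nu+Cm^j\le C\sigma_j^2.\qquad\square
$$

\begin{prop}\label{prop:wave}
Let $H$ be a function of a labelled tree of height $h-\ell$, and $H_v$ its value on $B_v$. Moments of $H$ refer to a tree with a stationary root. Then
$$
\E\Bigl|\frac1{sm^\ell}\sum_{|v|=\ell}(H_v-\E H)\Bigr|\le C\min\bigl(q^\ell\|H\|_2,\ q^{\eta\ell}\|H\|_{p/2}\bigr).
$$
\end{prop}

\noindent\textit{Proof.} Condition on the unlabelled forest up to wave $\ell$. Terms from different trees are independent. Two terms at distance $2i\ge2$ have covariance $\|P^i\bar H\|_2^2\le\Lambda^{2i}\|H\|_2^2$, where $\bar H$ is the conditional mean of $H-\E H$ given the root label. The expected number of such pairs is at most $Csm^{\ell+i}$. The normalized sum therefore has second moment at most
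$$
C\|H\|_2^2\sum_{i=0}^\ell m^{i-\ell}\Lambda^{2i}\le Cq^{2\ell}\|H\|_2^2.
$$
It is linear in $H$, and its $L^1$ norm is at most $2\|H\|_1$. Riesz--Thorin interpolation gives the second bound. \hfill$\square$

\medskip
For the next step let $k\to\infty$ with $k=o(h)$, and write $t=h-k$. Let $\tilde\E$ denote integration against the probability measure proportional to $w_t\,d\nu$. Proposition \ref{prop:mom}(a) gives $w_{t\pm k}=R^{\pm k}w_t\{1+O(k/h)\}$. Thus
\begin{equation}\label{eq:tilt}
\frac{\sigma_h^2}{\sigma_t^2}=m^k\,\tilde\E R^k\,\{1+O(k/h)\},\qquad
Q=\tilde\E R^k\ \tilde\E R^{-k}\,\{1+O(k/h)\}.
\end{equation}
In particular, $\log Q\ge-Ck/h$ by Jensen's inequality.

Let $\Psi$ be the class of three times differentiable $\psi:\mathbb R\to\mathbb C$ with $\psi(0)=\psi'(0)=0$, $|\psi''|\le1$ and $|\psi'''|\le1$. Each $\psi\in\Psi$ satisfies
\begin{equation}\label{eq:lip}
|\psi(x)-\psi(y)|\le|x-y|(|x|+|y|).
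\end{equation}

\begin{prop}\label{prop:sim}
If $k\to\infty$, $k=o(h)$ and $Q\to1$, then
$$
\sup_{\psi\in\Psi}\E\bigl|\E\{\psi(U^{(h)})\mid\T\}-\E\{\psi(U^{(t)})\mid\T_J\}\bigr|\to0 .
$$
\end{prop}

\noindent\textit{Proof.} Fix $L\ge1$. All $o(1)$ terms below are for fixed $L$. For $j\in\{t,h\}$, let
$$
A_j=\E(U^{(j)}\mid\mathcal F_L)=\frac1{\sigma_j}\Bigl\{\sum_{|u|<L}f(X_u)+\sum_{|v|=L}g_{j-L}(X_v)\Bigr\},\qquad A_j'=\E(U^{(j)}\mid\mathcal G_L).
$$

\textit{Step 1: $A_j'$ is close to $A_j$.} If $M^v_i$ is the size of generation $i$ of $B_v$, then
$$
\sigma_j(A_j'-A_j)=\sum_{|v|=L}\ \sum_{i\le j-L}(M_i^v-m^i)P^if(X_v).
$$
The terms of the outer sum are independent and centred given $\mathcal F_L$. Moreover,
$$
\sum_{i\le j-L}(M^v_i-m^i)x^i=\sum_{\ell=1}^{j-L}(M^v_\ell-mM^v_{\ell-1})\,x^\ell a_{j-L-\ell},
$$
and the differences on the right are uncorrelated, with variances $\varsigma^2m^{\ell-1}$. By Proposition \ref{prop:mom}(b),
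\begin{align}
\|A_j'-A_j\|_2^2&=\frac{\varsigma^2m^{j-1}}{\sigma_j^2}\int\sum_{\ell=1}^{j-L}x^{2\ell}b_{j-L-\ell}\,d\nu\nonumber\\
&\le C\sum_{\ell=1}^{j-L}\Lambda^{2\ell}\Bigl(\frac1L+\frac1{j-L-\ell+1}\Bigr)\le\frac CL+o(1).\label{eq:AA}
\end{align}

\textit{Step 2: the remainder is nearly normal.} In the tree stopped at wave $j$, put $\zeta_v=S_v-\E(S_v\mid\mathcal G_L)$ and $\kappa_v=\E(\zeta_v^2\mid\mathcal G_L)$ for $|v|=L$. Then $U^{(j)}=A_j'+\sum_v\zeta_v/\sigma_j$, and the $\zeta_v$ are independent and centred given $\mathcal G_L$. Each $\kappa_v$ is the same function of the labelled branch $B_v$. Denote its mean by $\bar\kappa_{j-L}$. Propositions \ref{prop:mom}(d) and \ref{prop:wave} give, for a forest of $s$ trees,
\begin{equation}\label{eq:kappa}
\E\sum_v|\zeta_v|^p\le Csm^L\sigma_{j-L}^p,\qquad
\E\Bigl|\sum_v\kappa_v-M_L\bar\kappa_{j-L}\Bigr|\le Cq^{\eta L}sm^L\sigma_{j-L}^2 .
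\end{equation}
In the present proof $s=1$.

Given $\mathcal G_L$, replace the $\zeta_v$ one at a time by independent $N(0,\kappa_v)$ variables. The second-order Taylor remainder of $\psi$ at an increment $x$ is at most $\min(x^2,|x|^3)\le|x|^p$. By (\ref{eq:kappa}) and Proposition \ref{prop:mom}(c), the conditional mean of $\psi(U^{(j)})$ therefore changes by at most $Cm^{L(1-p/2)}$ in $L^1$.

Next, changing the variance of a normal summand by $\epsilon$ changes the mean of $\psi$ by at most $\epsilon/2$. By orthogonality,
$$
m^L\bar\kappa_{j-L}/\sigma_j^2=1-\|A_j\|_2^2-\|A_j'-A_j\|_2^2.
$$
With $\xi$ an independent standard normal variable, put
$$
\Gamma_j=A_j+\{m^{-L}M_L(1-\|A_j\|_2^2)\}^{1/2}\xi .
$$
Combining these facts with (\ref{eq:lip})--(\ref{eq:kappa}) yields constants $\epsilon_L\to0$ such that
\begin{equation}\label{eq:Gamma}
\sup_{\psi\in\Psi}\E\bigl|\E\{\psi(U^{(j)})\mid\T\}-\E\{\psi(\Gamma_j)\mid\T_L\}\bigr|\le\epsilon_L+o(1).
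\end{equation}
Here we used that the law of $\Gamma_j$ given $\T$ depends only on $\T_L$. Since $J\ge L$ eventually, (\ref{eq:Gamma}) also holds with $\T_J$ in place of $\T$.

\textit{Step 3: comparison of the two heights.} It remains to show that $\|\Gamma_h-\Gamma_t\|_2\to0$, after which we let $L\to\infty$. It suffices that $\|A_h-A_t\|_2\to0$. As $\T_L$ has bounded size and $\sigma_t,\sigma_h\to\infty$, this reduces to
$$
\int(a_{h-L}/\sigma_h-a_{t-L}/\sigma_t)^2d\nu\to0 .
$$
On $\{mx^2\le1\}$, Proposition \ref{prop:mom}(b) gives $a_{j-L}^2\le Cm^jw_j/(j-L+1)$, so this set contributes $o(1)$. On $\{mx^2>1\}$ we have $a_{t-L}^2\le Cm^tw_t$ and, because $k$ is even,
$$
a_{h-L}/a_{t-L}=(mx)^k\{1+o(1)\}=(mR)^{k/2}\{1+o(1)\}
$$
uniformly. By (\ref{eq:tilt}), this set contributes at most
$$
C\tilde\E\Bigl\{\frac{R^{k/2}}{(\tilde\E R^k)^{1/2}}-1\Bigr\}^2+o(1)
=2C\Bigl\{1-\frac{\tilde\E R^{k/2}}{(\tilde\E R^k)^{1/2}}\Bigr\}+o(1).
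$$
Jensen's inequality gives $\tilde\E R^{k/2}\ge(\tilde\E R^{-k})^{-1/2}$. The last display is thus at most $2C(1-Q^{-1/2})+o(1)$, which tends to zero. \hfill$\square$

\medskip
Let $Y=S/(\sqrt s\,\sigma_h)$ and $\Pi(\epsilon)=\sup_x\Prob(x\le Y\le x+\epsilon\mid G_T)$.

\begin{prop}\label{prop:anti}
If $h\to\infty$, then $\lim_{\epsilon\to0}\limsup\E\{\Pi(\epsilon)1_{\mathcal H}\}=0$.
\end{prop}

\noindent\textit{Proof.} We first bound $\bar\kappa_j=\E\,\Var(S^{(j)}\mid\T,X_{\rm root})$ from below, for $j\ge1$. Given $\T$ and $X_{\rm root}$, the totals $S_u$ of the root's recruits are independent. Each has conditional mean $Pg(X_{\rm root})$, where $g(X_u)=\E(S_u\mid\T,X_u)$. The function $g$ has $\pi$-mean zero and $\|g\|_2^2\le\E(S_u^2\mid\T)$. Hence
$$
\bar\kappa_j\ge m(1-\Lambda^2)\sigma_{j-1}^2\ge\sigma_j^2/C.
$$

Now use (\ref{eq:kappa}) for the whole forest with $j=h$, and put $\Theta=\sum_v\kappa_v/(sm^L\sigma_{h-L}^2)$. By Markov's inequality,
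$$
\Prob(\Theta<1/L,\ \mathcal H)\le\Prob(0<M_L<Csm^L/L)+CLq^{\eta L}.
$$
On $\{\Theta\ge1/L\}$, the variance of $Y$ given $\mathcal G_L$ exceeds a positive constant depending on $L$, by Proposition \ref{prop:mom}(c). The Berry--Esseen inequality given $\mathcal G_L$, together with (\ref{eq:kappa}), yields
$$
\E\{\Pi(\epsilon)1_{\Theta\ge1/L}\}\le C_L\epsilon+CL^{p/2}m^{L(1-p/2)} .
$$
Let $\epsilon\to0$ and then $L\to\infty$, using (\ref{eq:surv}). \hfill$\square$

\medskip
We now prove the theorem. Put $U_i^*=(\hat S_{v_i^*}-\E_*\hat S_{v_i^*})/\sigma_t$ and $Y^*=s^{-1/2}\sum_iU_i^*$, where $t=h-k$. After division by the $G_T$-measurable number $\sqrt s\,\sigma_h/n$, the errors $\hat\mu-\mu$ and $\hat\mu^*-\hat\mu$ become
\begin{equation}\label{eq:two}
\frac n\Omega\,Y\qquad\text{and}\qquad\frac n\Omega\,\frac{\hat\rho\,\sigma_t}{\sigma_h}\,Y^* .
\end{equation}
We also have
\begin{equation}\label{eq:centre}
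\hat S_v-S_v=-\Omega_vS/\Omega,\qquad\E S^2=s\sigma_h^2,\qquad\E\sum_{|v|=\ell}\Omega_v^2\le Csm^{2h-\ell}.
\end{equation}
The last bound follows from $\E(\Omega_v^2\mid G_T)\le K^2|B_v|^2$.

\medskip\noindent\textit{The case $k=0$.} Here $Q=1$ and $\hat\rho=1$. The variables $U_i=S_i/\sigma_h$ of the $s$ seeds are i.i.d., centred given $G_T$, of unit variance and bounded in $L^p$. Hence $s^{-1}\sum U_i^2\to1$ and $s^{-p/2}\sum|U_i|^p\to0$ in $L^1$, and so do their conditional means given $G_T$. Both $n$ and $\Omega$ are sums of $s$ i.i.d.\ terms with the same mean, of order $m^h$, and with second moments $O(m^{2h})$. Thus $n/\Omega\to1$ in probability, and (\ref{eq:centre}) gives $s^{-1}\sum_i(\hat S_i/\sigma_h-U_i)^2=O_P(1/s)$. Since $\sum_i\hat S_i=0$, it follows that $\Var_*(Y^*)\to1$ and $\max_i|\hat S_i|/(\sqrt s\,\sigma_h)\to0$ in probability. By the Lyapunov and Lindeberg theorems, both conditional laws in (\ref{eq:two}) approach $N(0,1)$, so $\Delta\to0$.

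\medskip\noindent\textit{The case $k\to\infty$: the resampling step.} Let $\mathcal E$ be the event that $M_\ell\ge sm^\ell/k$ for $\ell=k,2k,h$. By (\ref{eq:surv}), $\Prob(\mathcal H\setminus\mathcal E)\to0$. Call a variable $V$ \textit{negligible} if
$$
\Prob(|V|>Ce^{-\eta k},\ \mathcal E)\le Ce^{-\eta k}.
$$
Since $c^J\le\sqrt{k+1}$, at most $e^{C\sqrt k}$ shapes have positive probability, and each has probability at least $e^{-C\sqrt k}$. Negligibility, with common constants, is therefore preserved by taking a maximum over shapes. It is also preserved by multiplication by $e^{C\sqrt k}$.

Let $\mathcal D_\alpha$ be the set of participants of wave $k$ with shape $\alpha$. Proposition \ref{prop:wave}, applied to the indicator of $\alpha$, shows that $|\mathcal D_\alpha|\ge sm^ke^{-C\sqrt k}$ for all $\alpha$, except on a part of $\mathcal E$ of probability at most $Ce^{-\eta k}$. For a deterministic $\psi$ with $|\psi(x)|\le1+x^2$, apply it to
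$$
H=1_{\T_J=\alpha}\bigl[\psi(U^{(t)})-\E\{\psi(U^{(t)})\mid\T_J=\alpha\}\bigr],
$$
which is centred and satisfies $\|H\|_{p/2}\le C$. We conclude that
\begin{equation}\label{eq:pool}
\max_\alpha\Bigl|\frac1{|\mathcal D_\alpha|}\sum_{v\in\mathcal D_\alpha}\psi(S_v/\sigma_t)-\E\{\psi(U^{(t)})\mid\T_J=\alpha\}\Bigr|
\end{equation}
is negligible, with constants that do not depend on $\psi$.

Summing Proposition \ref{prop:wave} over waves gives $\E|\Omega-n|\le Cs(mq)^h$, so $n/\Omega-1$ is negligible. Outside an event of probability $Cq^{k/2}$, the variables $S^2$ and $\sum_{|v|=\ell}\Omega_v^2$, for $\ell=k,2k$, exceed the values in (\ref{eq:centre}) by a factor of at most $q^{-k/2}$. If also $\Omega\ge sm^h/(2k)$, Proposition \ref{prop:mom}(c) gives
$$
\frac1{sm^\ell\sigma_{h-\ell}^2}\sum_{|v|=\ell}(\hat S_v-S_v)^2\le\frac{Ck^2q^{-k}\sigma_h^2}{m^{2\ell}\sigma_{h-\ell}^2}\le Ck^2q^{k}.
$$
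The left side is therefore negligible. This has two consequences. Together with Proposition \ref{prop:wave} for $H=(U^{(h-\ell)})^2$, it shows that $\hat\sigma_{h-\ell}/\sigma_{h-\ell}-1$ is negligible, so that
\begin{equation}\label{eq:rho}
Q^{1/2}\hat\rho\,\sigma_t/\sigma_h-1\quad\text{is negligible.}
\end{equation}
Together with (\ref{eq:pool}) for $\psi(x)=x$, it shows that $\max_i\E_*(U_i^*-S_{v_i^*}/\sigma_t)^2$ is negligible.

Given $G_T$, let $U_1^\circ,\dots,U_s^\circ$ be independent, with $U_i^\circ$ distributed as $U^{(t)}$ conditioned to have the shape of $B_i$. Unconditionally they are i.i.d.\ copies of $U^{(t)}$. Put $Y^\circ=s^{-1/2}\sum U_i^\circ$. The conditional second moment of each $U_i^\circ$ is at most $e^{C\sqrt k}$. Hence (\ref{eq:lip}) and (\ref{eq:pool}) show that, for $\psi\in\Psi$,
\begin{equation}\label{eq:one}
\max_i\bigl|\E_*\psi(U_i^*)-\E\{\psi(U_i^\circ)\mid G_T\}\bigr|\quad\text{is negligible.}
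\end{equation}
Taking $\psi(x)=x^2/2$ gives $\Var_*(Y^*)=O_P(1)$ on $\mathcal H$.

Let $\varphi$, $\varphi^\circ$ and $\varphi^*$ be the characteristic functions of $Y$ and $Y^\circ$ given $G_T$, and of $Y^*$ given the data. For fixed $z\ne0$, the function
$$
\psi_z(x)=s\bigl(e^{\mathrm izx/\sqrt s}-1-\mathrm izx/\sqrt s\bigr)
$$
belongs to $(z^2+|z|^3)\Psi$ for every $s$. All the summands are conditionally independent and centred. Comparing the products factor by factor gives
$$
|\varphi^*(z)-\varphi^\circ(z)|\le\frac1s\sum_{i=1}^s\bigl|\E_*\psi_z(U_i^*)-\E\{\psi_z(U_i^\circ)\mid G_T\}\bigr|.
$$
By (\ref{eq:one}), this is negligible along any bounded deterministic sequence of values of $z$. We have not yet used $Q\to1$.

\medskip\noindent\textit{Sufficiency.} Suppose that $Q\to1$. The same comparison of products and Proposition \ref{prop:sim} give $\E|\varphi(z)-\varphi^\circ(z)|\to0$. Thus $\varphi^*(z)-\varphi(z)\to0$ in probability on $\mathcal H$, for each $z$. Also
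$$
|\varphi^*(z)-\varphi(z)|\le\min\bigl[2,\ z^2\{\Var_*(Y^*)+\E(Y^2\mid G_T)\}\bigr],
$$
and the term in braces is $O_P(1)$. The integral in (\ref{eq:esseen}) therefore tends to zero in probability on $\mathcal H$ for each $\epsilon$. By Proposition \ref{prop:anti}, so does the Kolmogorov distance between the conditional laws of $Y^*$ and $Y$.

The factors in (\ref{eq:two}) tend to one, by (\ref{eq:rho}). They change $Y$ and $Y^*$ by $o_P(1)$, and by Proposition \ref{prop:anti} this changes the distribution functions by $o_P(1)$ uniformly. Hence $\Delta\to0$. In both cases for $k$, the largest atom of the conditional law of $\hat\mu-\mu$ tends to zero, so the statement on coverage follows.

\medskip\noindent\textit{Necessity.} Suppose that $\Delta\to0$ but $Q\not\to1$. Since $\liminf Q\ge1$, we may pass to a subsequence with $Q\ge1+\epsilon$. The conditional laws in (\ref{eq:two}) are tight in probability, so $\Delta\to0$ implies that their characteristic functions differ by $o_P(1)$. By (\ref{eq:rho}) and the resampling step,
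$$
\varphi(z)-\varphi^\circ(z/\sqrt Q)\to0\quad\text{in probability on }\mathcal H.
$$
Taking expectations, we see that $Y1_{\mathcal H}$ and $Q^{-1/2}Y^\circ1_{\mathcal H}$ have the same limit law along a further subsequence. Both are bounded in $L^p$, by (\ref{eq:burk}) and Proposition \ref{prop:mom}(d). Therefore $\E(Y^21_{\mathcal H})\le1/(1+\epsilon)+o(1)$.

On the other hand, $\E Y^2=1$ and $\E(Y^21_{\mathcal H^c})\le\E\{(U^{(h)})^21_{|\T|<\infty}\}$. The last quantity tends to zero, because $\E\{(U^{(h)})^2\mid\T\}$ is uniformly integrable and at most $|\T|^2/\sigma_h^2$. This contradiction proves the theorem. \hfill$\square$

\subsection*{Proof of Corollary \ref{coro:default}}

Along the studies with $s\ge h$ we have $k=0$ and $s\to\infty$, and Theorem \ref{theo:main} applies. Along the others, $h\to\infty$. Let $R_*=\max(1,m\lambda_f^2)$, so that $\nu(R=R_*)=\delta$. Proposition \ref{prop:mom}(a) gives $\tilde\E(R_*/R)^t\le Ch/\delta$. By Jensen's inequality,
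$$
1\le\tilde\E R^k\ \tilde\E R^{-k}\le\tilde\E(R_*/R)^k\le(Ch/\delta)^{k/t}\to1 .
$$
Hence $Q\to1$ by (\ref{eq:tilt}), and the theorem applies again.

Now take the regular design. The event $\mathcal E$ is certain, and $\varphi$, $\varphi^\circ$, $\Pi$ and the law of $\hat\mu-\mu$ are deterministic. If $s<h$, fewer than $h$ studies have $h$ waves, and $\sum_hhe^{-\eta\log^2h}<\infty$. By the Borel--Cantelli lemma, every negligible variable tends to zero almost surely. So $\Var_*(Y^*)$ and the factors in (\ref{eq:two}) tend to one almost surely. By Fubini's theorem, almost surely $\varphi^*(z)-\varphi(z)\to0$ for almost every $z$. Dominated convergence in (\ref{eq:esseen}), followed by the rest of the sufficiency argument, gives $\Delta\to0$ almost surely.

Suppose instead that $r=o(\sqrt n)$, that is, $r=o(s)$, and that $f$ and $\omega$ are bounded. Then $k=0$ eventually, and $|U_i|\le C\sqrt r$. Each of $U_i$, $U_i^2-1$ and $\Omega_i/r-1$ is centred, is bounded by $Cr$, and has variance at most $Cr^{2-p/2}$. By Bennett's inequality, its average over the seeds exceeds $\epsilon$ in modulus with probability at most
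$$
2\exp\Bigl\{-\frac{\epsilon s}{Cr}\log\bigl(1+\epsilon r^{p/2-1}/C\bigr)\Bigr\}\le2\exp\{-\eta_\epsilon(s/r)\log r\}.
$$
This is summable, since $\log n=\log(s/r)+2\log r=o\{(s/r)\log r\}$. The three averages thus tend to zero almost surely. By (\ref{eq:centre}), $\max_i|\hat S_i/\sigma_h-U_i|\to0$ almost surely. Hence $\Var_*(Y^*)\to1$ and $\max_i|\hat S_i|/(\sqrt s\,\sigma_h)\to0$ almost surely, and the argument for $k=0$ applies along almost every data sequence. \hfill$\square$

\subsection*{Proof of Corollary \ref{coro:random}}

Write $Q_h$ for the value of $Q$ at height $h$, and put $l_h=\log(\sigma_h^2/\sigma_{h-k}^2)$. Then $\log Q_h=l_h-l_{h-k}$, and $|l_h|\le Ck$ by Proposition \ref{prop:mom}(c). The sum of $\log Q_h$ over the window telescopes, and is at most $Ck^2$. By (\ref{eq:tilt}), each term is at least $-Ck/h_0$. Therefore
$$
\frac1W\sum_{h=h_0+1}^{h_0+W}|\log Q_h|\le\epsilon_0:=C\Bigl(\frac{k^2}W+\frac k{h_0}\Bigr)\to0,
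$$
uniformly over populations. So $|\log Q_h|\le\sqrt{\epsilon_0}$ with probability at least $1-\sqrt{\epsilon_0}$. Theorem \ref{theo:main} applies to every sequence of populations, seed counts and heights satisfying this inequality, so its conclusion is uniform over them. As $\Prob(\mathcal H)$ is bounded below, the result follows. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:old}}

(a) Assumptions (A2) and (A3) hold, so $Y$ is asymptotically standard normal, as in the case $k=0$ above. Here $\beta=1-x^2$ and $c^h/r\to(c-1)/c$. Uniformly in $|x|\le\Lambda$,
$$
\frac{c^hw_h}r\to(1-x^2)\frac{c-1}c\sum_{i\ge0}c^{-i}\sum_{j,l\le i}(cx)^{j+l}
=(1-x^2)\sum_{j,l\ge0}c^{\min(j,l)}x^{j+l}=\frac{(1+x)^2}{1-cx^2}.
$$
Hence $\sigma_h^2/r=D+o(1)$, which gives the first claim.

Let $F_v$ be the sum of $f$ over the recruits of $v$. It is bounded and centred, with $\E F_v^2=cD_{nb}$. The bootstrap total of $f$ is a sum of $(n-s)/c$ conditionally independent bounded terms. Its conditional mean is $\sum_vF_v=S+O_P(\sqrt s)$, and its conditional variance is
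$$
\sum_vF_v^2-\frac{r-1}c\sum_{i=1}^s\bar F_i^2 .
$$
Here $\bar F_i$ is the average of $F_v$ over the recruiters of tree $i$, or over all recruiters in the pooled version. By Proposition \ref{prop:wave}, summed over waves, the first term is $n\{D_{nb}+o_P(1)\}$ and $\E\bar F_i^2\to0$. Since $s=o(n)$, Lindeberg's theorem gives the second claim.

(b) Direct calculation gives
$$
D-D_{nb}=2\gamma_1+\int x^2\,\frac{2+2cx+c(c-1)x^2}{1-cx^2}\,d\nu .
$$
The quadratic in the numerator equals $2(1+x)^2$ for $c=2$ and has no real root for $c>2$. It is therefore bounded below by a positive constant on $[-\Lambda,\Lambda]$, which proves the inequality. By (a), consistency is equivalent to $D-D_{nb}\to0$. If $\gamma_2\to0$, both quantities tend to one. The final statement follows from $\gamma_2\ge\gamma_1^2$.

(c) In the tree bootstrap each participant is selected once on average, and the expected total generated by a copy of $u$ is $S_u$. Decomposing by waves, the bootstrap variance of the total is at least $\sum_v\sum_u(S_u-\bar S_v)^2$, where $u$ runs over the recruits of $v$ and $\bar S_v$ is the average of their branch totals. If $|v|=\ell-1$, the inner sum has mean
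$$
(c-1)\E\,\Var(S_u\mid X_v)\ge(c-1)(1-\Lambda^2)\sigma_{h-\ell}^2\ge c^{h-\ell}/C.
$$
Each of the $h$ waves of recruiters thus contributes at least $n/C$, whereas $\Var(S)\le Cn$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:imp}}

Choose a symmetric law $\chi_1$ on $\{\pm0.8,\pm0.9,\pm1,\pm1.1\}$ with positive rational weights and second moment one. Perturb its weights slightly, in a rational symmetric direction that annihilates $1$, $x^2$ and $x^4$. By the Vandermonde determinant, this direction does not annihilate $x^6$. We obtain a law $\chi_2$ with the same support and the same first five moments, but a different sixth moment.

For $\chi\in\{\chi_1,\chi_2\}$, form classes $(x,z)$, $z=\pm1$, of sizes $N\chi(x)(2+zx)/4$. Join each member of $(x,z)$ to a fraction $(1+\frac34xx')/2\in(0,1)$ of class $(x',z')$. For sufficiently divisible $N$, this can be done with regular graphs within classes and biregular graphs between them. The network is $N/2$-regular, hence connected. The function $x$ is an eigenfunction with eigenvalue $3/4$, so the network is not the complete bipartite graph, which is the only bipartite possibility. Put $Z=(1+z)/2$. Then $\hat\mu-\mu=\sum_uz_u/(2n)$.

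The probability of observing $(z_u)$ is
$$
\E\prod_u\frac{2+z_ux_u}4\prod_{\text{edges }uv}\Bigl(1+\frac34x_ux_v\Bigr),
$$
where the $x_u$ are independent with law $\chi$. The product has degree at most four in each $x_u$ other than the seed's. Given the seed's value $x$, the data therefore have the same law on both networks. Consequently, the likelihood ratio between the two data laws is bounded above and below, uniformly in $h$.

Given $x$, the totals of $z$ over the six branches are i.i.d., with a law that is affine in $x$. Their mean is $e_hx$, where $e_h=\frac38\sum_{i<h}(3/2)^i$. The conditional sixth moment of their sum is thus a polynomial of degree six in $x$, common to both networks, with leading coefficient $6!\,e_h^6$.

If the participants are revealed one at a time, wave by wave, one in wave $\ell$ changes the conditional mean of $\sum_uz_u$ by $O\{(3/2)^{h-\ell}\}$. Since $\sum_\ell2^\ell(4/9)^\ell<\infty$, (\ref{eq:burk}) shows that $\sum_uz_u/e_h$ is bounded in $L^8$. The seed's own term contributes $o(1)$ to this variable. Its sixth moments on the two networks therefore differ by a nonzero constant plus $o(1)$. By the $L^8$ bound, the Kolmogorov distance between the two error laws stays bounded away from zero.

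An estimator that is consistent on the first network remains close to the first error law on the second network, because the likelihood ratio is bounded. It cannot be consistent there. \hfill$\square$

\end{document}
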